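\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\dd{\mathrm{d}}
\newcommand\wt{\widetilde}
\newcommand\wh{\widehat}
\title{The power function of the two-sample test\\ based on the overlap coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the power of the OVL-$q$, the two-sample test of Komaba, Johno and Nakamoto, for samples of equal size $n$. If $q\to\infty$ and $q/n\to0$, the power obeys a Gaussian formula, uniformly over all pairs of continuous distributions. For every $q\le n/2$, we find the exact separation rate of the test against densities with $k$ crossings. For $k\le\sqrt n$, the best $q$ has order $k^{4/3}$ rather than $k$, and no single $q$ attains the minimax rate. The tests with $q=1,2,4,\ldots$ together attain it for all $k$ at once, up to an iterated logarithm that no test can avoid.
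\end{abstract}

\section{Introduction}

Komaba, Johno and Nakamoto \cite{KJN} introduced a family of rank tests, the OVL-$q$. Each cuts the line at $q$ points so as to minimize the empirical overlap of two samples, and rejects the equality of the distributions when that overlap is small. The OVL-1 is the Smirnov test, and the OVL-2 statistic is equivalent to that of Kuiper \cite{Kuiper}. The evidence on power in \cite{KJN} and its sequel \cite{KJN2} consists of simulations with $q\le2$, and \cite{KJN} leaves a fuller evaluation of the power open.

One minus the statistic is the empirical version of a distance $D_q$. The usual analysis of such a test bounds the estimation error, and so guarantees power only when $D_q$ exceeds a multiple of $\sqrt{q/n}$. Diakonikolas, Kane and Nikishkin \cite{DKN} detected much smaller distances with a specially designed test, and found the minimax rate for each given $q$. A plug-in distance is known to be optimal for testing uniformity on a finite set \cite{DGPP}, where no partition has to be chosen. Related tests that maximize over partitions are known to be consistent \cite{Heller}. To our knowledge, the power of the OVL-$q$ with growing $q$ has not been determined.

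Our aim is to find out which alternatives the OVL-$q$ detects, how $q$ should be chosen, and whether any other test does better. The difficulty is that the empirical distance has null mean of order $\sqrt{q/n}$ but fluctuations of order $1/\sqrt n$. We therefore need the mean of a maximum over all partitions, to high relative accuracy and under an arbitrary alternative.

We obtain it from an exact identity for the losses of a finite queue with time-dependent rates. For a queue with two states, this is the identity for the runs statistic in \cite[Section 3.1]{DKN}. The queue enters through the truncated variation, whose connection with two-sided reflection is known \cite{LG}. The variance $1/3$ in our limit theorem also occurs in the limit theorem of \L ochowski and Mi\l o\'s \cite{LM} for the truncated variation of a fixed diffusion.

Section~\ref{sec:frame} describes the power against an arbitrary alternative. Section~\ref{sec:choice} treats the choice of $q$, and Section~\ref{sec:concl} concludes. The proofs occupy Sections~\ref{sec:p1}--\ref{sec:p4}.

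\begin{notation}
We write $\N$ and $\N_+$ for the nonnegative and positive integers, $x_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$. A dependence on parameters is shown by subscripts. A dot denotes the derivative in $t$, and identities involving it hold almost everywhere.
\end{notation}

\section{Analytical framework}\label{sec:frame}

\subsection{The OVL-$q$ test}

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be independent samples from continuous distribution functions $F_0$ and $F_1$, with empirical distribution functions $F_{0,n}$ and $F_{1,n}$. Throughout, $N=2n$, $1\le q\le n/2$, and $\alpha,\beta\in(0,1/2]$.

\begin{definition}
For distribution functions $F,G$ and $k\in\N_+$, let
\[
D_k(F,G)=\frac12\sup_{v_1\le\cdots\le v_k}\sum_{i=0}^k\bigl|(F-G)(v_{i+1})-(F-G)(v_i)\bigr|,
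\]
where $v_0=-\infty$ and $v_{k+1}=\infty$. We abbreviate $D_k=D_k(F_0,F_1)$. The OVL-$q$ statistic of \cite{KJN} is $\rho_{q,n,n}=1-D_q(F_{0,n},F_{1,n})$. It depends only on the ranks, so its law under $H_0:F_0=F_1$ is fixed. The test of level $\alpha$ rejects $H_0$ when the lower-tail p-value of $\rho_{q,n,n}$ is at most $\alpha$. We denote its power by $\Pi_q=\Pi_q(F_0,F_1)$.
\end{definition}

\subsection{The shift of an alternative}

Put $\tau=n(F_0+F_1)$. There is a unique $1$-Lipschitz function $g$ on $[0,N]$ with
\[
g(\tau(x))=n\bigl(F_0(x)-F_1(x)\bigr)\quad(x\in\R),\qquad g(0)=g(N)=0.
\]
We write
\[
\mu=\dot g,\qquad a=\frac{1+\mu}2,\qquad b=\frac{1-\mu}2 .
\]

\begin{remark}\label{rem:reduce}
The variables $\tau(X_i)$ and $\tau(Y_i)$ have densities $a/n$ and $b/n$ on $[0,N]$. Passing to them preserves every $D_k$ and, almost surely, the ranks. Conversely, every $1$-Lipschitz $g$ with $g(0)=g(N)=0$ defines such a pair of densities. The null hypothesis corresponds to $g=0$.
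\end{remark}

\begin{definition}\label{def:shift}
For $d\in\N_+$, consider a queue on $\{1,\ldots,d\}$ that starts from the uniform law and steps up at rate $a(t)$ and down at rate $b(t)$, steps out of the set being blocked. Let $p_x(t)$ be the probability of state $x$ at time $t$, and put $u_x=p_1+\cdots+p_x$. Thus $u_0=0$, $u_d=1$, and
\begin{equation}\label{eq:ode}
\dot u_x=b\,p_{x+1}-a\,p_x,\qquad u_x(0)=x/d\qquad(1\le x<d).
\end{equation}
With $e_x=p_x-1/d$, define
\[
\Delta_d=\int_0^N\|e(t)\|^2\,\dd t,\qquad
\Lambda_g(q)=\min_{d\in\N_+}\Bigl\{\frac Nd+\Delta_d+q(d-1)\Bigr\}.
\]
If $g=0$, then $\Delta_d=0$ for all $d$. We call
\[
\gamma_q=\frac{\Lambda_g(q)-\Lambda_0(q)}{\sqrt N}\ge0
\]
the \emph{shift} of $(F_0,F_1)$.
\end{definition}

\subsection{The power function}

The shift is a deterministic number, computed from the linear equations \eqref{eq:ode}. It governs the power at every sample size.

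\begin{theorem}\label{thm:finite}
There are absolute constants $C_0,c_0,\alpha_0>0$ such that the following hold for all $n$, $q$ and all continuous $F_0,F_1$.
\begin{itemize}
\item[\rm(a)] If $\gamma_q\ge C_0\sqrt{\log(1/(\alpha\beta))}$, then $\Pi_q\ge1-\beta$.
\item[\rm(b)] If $\alpha\le\alpha_0$ and $\gamma_q\le c_0\sqrt{\log(1/\alpha)}$, then $\Pi_q\le1/2$.
\end{itemize}
\end{theorem}

In the limit, the shift determines the power exactly, with no regularity assumption on the alternative.

\begin{theorem}\label{thm:power}
Fix $\alpha$. If $q\to\infty$ and $q/n\to0$, then
\[
\sup_{F_0,F_1}\Bigl|\Pi_q-\Phi\bigl(\Phi^{-1}(\alpha)+\sqrt3\,\gamma_q\bigr)\Bigr|\longrightarrow0,
\]
where the supremum is over all pairs of continuous distribution functions.
\end{theorem}

These theorems are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}, respectively.

\section{The choice of $q$}\label{sec:choice}

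\subsection{A single value of $q$}

\begin{definition}
A pair of densities $f_0,f_1$ has \emph{at most $k$ crossings} if $k$ points cut the line into intervals on each of which $f_0\ge f_1$ or $f_0\le f_1$. For such a pair, $D_k=1-\rho$, where $\rho=\int\min\{f_0,f_1\}$ is the overlap coefficient. Put
\[
\epsilon_{q,k,n}=\frac1{\sqrt n}\left(q^{1/4}+\sqrt{\frac{k\min\{k,\sqrt n\}}{q}}+\Bigl(\frac{k^2}{q}\Bigr)^{1/3}\right).
\]
\end{definition}

\begin{theorem}\label{thm:rate}
Let $k\in\N_+$.
\begin{itemize}
\item[\rm(a)] If $D_k\ge C_{\alpha,\beta}\,\epsilon_{q,k,n}$, then $\Pi_q\ge1-\beta$.
\item[\rm(b)] For every $\delta\in(0,1]$, some pair with at most $k$ crossings satisfies
\[
1-\rho\gtrsim\min\{1,\delta\,\epsilon_{q,k,n}\}\qquad\text{and}\qquad\gamma_q\le\delta .
\]
\end{itemize}
\end{theorem}

The pair in (b) has $\Pi_q\le1/2$ if $\alpha\le\alpha_0$ and $\delta$ is a small absolute constant. In the regime of Theorem~\ref{thm:power}, it has $\Pi_q\to\alpha$ at every level if $\delta\to0$. Thus $\min\{1,\epsilon_{q,k,n}\}$ is the exact separation rate of the OVL-$q$. When $q$ is large compared with $k^{4/3}$, we also obtain the constant.

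\begin{theorem}\label{thm:sharp}
Fix $\alpha$. Suppose that $q\to\infty$, $q/n\to0$, $k=o(q^{3/4})$, and that $\epsilon>0$ satisfies $2n\epsilon^2/\sqrt{3q}\to s\in[0,\infty)$. Then
\[
\inf\{\Pi_q(F_0,F_1):D_k(F_0,F_1)\ge\epsilon\}\longrightarrow\Phi\bigl(\Phi^{-1}(\alpha)+s\bigr).
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:p3}.

\subsection{Several values of $q$}

\begin{definition}\label{def:comb}
Let $l^*=\lfloor\log_2(n/2)\rfloor$, $\pi_{l^*}=1/2$, and $\pi_l=1/(2(l+1)(l+2))$ for $0\le l<l^*$. The \emph{combined OVL test} rejects $H_0$ if, for some $l\le l^*$, the OVL-$2^l$ rejects it at level $\alpha\pi_l$. Its level is at most $\alpha$.
\end{definition}

Combining p-values over partition sizes was proposed for other statistics in \cite{Heller}.

\begin{theorem}\label{thm:comb}
The combined OVL test has power at least $1-\beta$ whenever
\[
D_k\ge C_{\alpha,\beta}\left(\frac{(k\log\log(16k))^{1/4}}{n^{1/2}}+\frac{k^{2/3}}{n^{5/6}}\right)\qquad\text{for some }k\in\N_+ .
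\]
If $k$ is given and we instead use $\pi_l=2^{-|l-\lceil\log_2k\rceil|}/6$ for $l<l^*$, the same holds for this $k$ without the factor $\log\log(16k)$.
\end{theorem}

By \cite[Theorem 1]{DKN}, any test that distinguishes $H_0$ from $D_k\ge\epsilon$ with both error probabilities at most $1/3$ needs $n\gtrsim\max\{k^{1/2}\epsilon^{-2},k^{4/5}\epsilon^{-6/5}\}$. (Their $\mathcal A_{k+1}$ distance is $2D_k$.) Hence the second assertion of Theorem~\ref{thm:comb} is optimal. The iterated logarithm in the first is the price of not knowing $k$, as in adaptation to smoothness \cite{Ingster,Spokoiny}.

\begin{theorem}\label{thm:loglog}
Let $K_n\to\infty$ with $K_n\le n$. For any sequence of tests of level $\alpha$, there are $k_n\le K_n$ and pairs with at most $k_n$ crossings such that
$1-\rho\gtrsim(k_n\log\log K_n)^{1/4}n^{-1/2}$ for large $n$, while the power is at most $\alpha+o(1)$.
\end{theorem}

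Both theorems are proved in Section~\ref{sec:p4}.

\begin{remark}
For $k\le\sqrt n$, the quantity $\sqrt n\,\epsilon_{q,k,n}$ has order $q^{1/4}+k/\sqrt q$. The separation rates in $D_k$, multiplied by $\sqrt n$, therefore have the following orders.
\begin{center}
\begin{tabular}{l|l}
\hline
OVL-1 (Smirnov) and OVL-2 (Kuiper) & $k$\\
OVL-$k$ & $k^{1/2}$\\
best single OVL-$q$, with $q$ of order $k^{4/3}$ & $k^{1/3}$\\
combined OVL test, $k$ unknown & at most $(k\log\log(16k))^{1/4}$\\
combined OVL test, $k$ known (minimax) & $k^{1/4}$\\
\hline
\end{tabular}
\end{center}
In particular, the choice $q=k$, used to estimate $\rho$ in \cite{KJN}, is not the best one for testing.
\end{remark}

\section{Conclusion}\label{sec:concl}

The power of the OVL-$q$ against any pair of continuous distributions is governed by the single number $\gamma_q$. This yields the separation rate for each $q$, and shows that the OVL statistics together suffice for minimax and adaptive testing.

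Our results concern equal sample sizes. Unequal samples can be handled by discarding observations, which preserves the rates when the sizes are comparable, but we have not determined the power of the OVL-$q$ applied to the full samples. For bounded $q$, and for $q$ proportional to $n$, we have only the order of the detection threshold, with the converse restricted to $\alpha\le\alpha_0$.

\section{Proof for Theorem~\ref{thm:finite}}\label{sec:p1}

By Remark~\ref{rem:reduce}, we may assume that the observations have densities $a/n$ and $b/n$ on $[0,N]$. Put $S=n(F_{0,n}-F_{1,n})$, so that $ES=g$. We write $P_0$ and $E_0$ when $g=0$, and set $w=N/q\ge4$.

\subsection{Reduction to a queue}

\begin{definition}
For a bounded function $f$ on $[0,N]$, $k\in\N_+$, $j\in\N$ and $c\ge0$, let
\begin{align*}
V_k(f)&=\sup_{0=t_0\le\cdots\le t_{k+1}=N}\ \sum_{i=0}^k|f(t_{i+1})-f(t_i)|,\\
U_j(f)&=\sup_{0\le t_1\le\cdots\le t_{2j}\le N}\ \sum_{i=1}^{2j}(-1)^if(t_i),\qquad
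T_c(f)=\sup_{j\in\N}\,(U_j(f)-jc).
\end{align*}
A \emph{walk} is a right-continuous step function that starts at $0$ and has finitely many jumps, all equal to $\pm1$. A walk drives a queue $Q_t\in\{1,\ldots,d\}$ that copies its jumps unless they are blocked. We denote the numbers of blocked upward and downward jumps by $R^+$ and $R^-$.
\end{definition}

The functional $T_c$ is the upward truncated variation. Each $V_k$ is a seminorm, and
\[
N(1-\rho_{q,n,n})=V_q(S),\qquad ND_k=V_k(g).
\]

\begin{lemma}\label{lem:path}
\begin{itemize}
\item[\rm(a)] If $f(0)=f(N)=0$, then $V_1\le V_k\le kV_1$ and $2U_{\lfloor k/2\rfloor}\le V_k\le2U_{\lfloor k/2\rfloor+1}$.
\item[\rm(b)] For a walk, $c\mapsto T_c$ is convex and is linear between consecutive integers, and $U_j=\min_{c\ge0}(T_c+jc)$.
\item[\rm(c)] For a walk and any initial state of the queue, $0\le R^+-T_{d-1}\le d-1$.
\end{itemize}
\end{lemma}

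\begin{proof}
(a) The first assertion follows from $V_1=2\sup|f|$. The increments over a partition sum to zero, so their absolute values sum to twice their positive parts. Among $k+1$ cells, those with positive increment merge into at most $\lfloor k/2\rfloor+1$ intervals. Conversely, $\lfloor k/2\rfloor$ intervals need at most $k$ cut points.

(b) Let $j\ge1$, and take tuples admissible for $U_{j-1}$ and $U_{j+1}$. Pad the first with $0,0$ on the left and $N,N$ on the right. The coordinatewise minimum and maximum of the two tuples are nondecreasing and have the same total alternating sum as the original two. The minimum begins with $0,0$ and the maximum ends with $N,N$. Hence $U_{j-1}+U_{j+1}\le2U_j$. The differences $U_j-U_{j-1}$ are thus nonincreasing nonnegative integers, and $T_c=\sum_{j\ge1}(U_j-U_{j-1}-c)_+$. The minimum is attained at $c=U_{j+1}-U_j$.

(c) Put $c=d-1$. Let $A_t$ be the value of $T_c$ for $f$ restricted to $[0,t]$, and let $B_t=\max_{s\le t}\{A_s+f(t)-f(s)\}$. At a jump $\xi=\pm1$ at time $t$,
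\[
A_t=\max\{A_{t-},B_{t-}+\xi-c\},\qquad B_t=\max\{B_{t-}+\xi,A_t\}.
\]
Hence $1+B_t-A_t$ is the queue started at $1$, and $A_t$ counts its blocked upward jumps. A queue with another initial state stays weakly above this one. The gap never grows, and it shrinks by one whenever only the upper queue is blocked at $d$.
\end{proof}

Moving one observation changes each of $V_q(S)$, $2U_j(S)$ and $2T_c(S)$ by at most $2$. If $\xi$ is any of them, the bounded differences inequality \cite{McD} gives
\begin{equation}\label{eq:conc}
P\bigl(\pm(\xi-E\xi)\ge y\sqrt N\bigr)\le\exp(-y^2/2)\qquad(y\ge0).
\end{equation}

Extend both samples to infinite sequences, and replace the sample sizes by independent Poisson variables of mean $n$. The resulting counting processes $\nu^+$ and $\nu^-$ are independent Poisson processes with intensities $a$ and $b$. Put $\wt S=\nu^+-\nu^-$. The queue driven by $\wt S$, with an independent uniform initial state, is that of Definition~\ref{def:shift}. Moreover,
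\begin{equation}\label{eq:poisson}
|U_j(S)-U_j(\wt S)|,\ |T_c(S)-T_c(\wt S)|\le|\nu^+(N)-n|+|\nu^-(N)-n|,
\end{equation}
and the right side has mean at most $2\sqrt n$.

The next lemma lets us exchange the mean with the minimum over $c$.

\begin{lemma}\label{lem:convex}
Let $\wh\phi$ be a random convex function on $[0,\infty)$, and let $\phi$ be a continuous convex function there that tends to $\infty$. Let $s,\delta>0$. If $P(|\wh\phi(c)-\phi(c)|>s)\le\delta$ whenever $\phi(c)\le\min\phi+2s$, then $P(|\inf\wh\phi-\min\phi|>5s)\le4\delta$.
\end{lemma}

\begin{proof}
We may assume that $\min\phi=\phi(c^*)=0$. Let $[c',c'']=\{\phi\le2s\}$ have midpoint $\bar c$. With probability at least $1-4\delta$, we have $|\wh\phi-\phi|\le s$ at $c^*,c',c''$ and $\bar c$. Then $\wh\phi(c'')\ge s\ge\wh\phi(c^*)$, and the same holds at $c'$ unless $c'=0$. By convexity, the infimum of $\wh\phi$ can be taken over $[c',c'']$. On this interval $\wh\phi\le3s$, so that $\wh\phi(c)\ge2\wh\phi(\bar c)-\wh\phi(2\bar c-c)\ge-5s$.
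\end{proof}

\subsection{The mean of the statistic}

For $\psi\in C^1[0,1]$, substituting \eqref{eq:ode} and collecting the coefficients of each $p_x$ gives
\begin{equation}\label{eq:chain}
\begin{split}
\frac{\dd}{\dd t}\sum_{x=1}^{d-1}\psi(u_x)
={}&-\mu\sum_{x=1}^dp_x\frac{\psi'(u_{x-1})+\psi'(u_x)}2
-\frac12\sum_{x=1}^dp_x\bigl(\psi'(u_x)-\psi'(u_{x-1})\bigr)\\
&+ap_d\psi'(1)-bp_1\psi'(0).
\end{split}
\end{equation}
The coefficient of $-\mu$ is the trapezoidal approximation to $\int_0^1\psi'$ with nodes $u_0,\ldots,u_d$. We shall use three choices of $\psi$. We also need the centered mean $m=\sum_xxe_x=\sum_x(x-\frac{d+1}2)e_x$, which satisfies
\begin{equation}\label{eq:m}
m(0)=0,\qquad\dot m=\mu-ap_d+bp_1,\qquad|m|\le\min\Bigl\{\frac d2,\ \frac{d^{3/2}}{\sqrt{12}}\|e\|\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:identity}
Let $H=\sum_{x=1}^{d-1}u_x(1-u_x)\in[0,d/4]$. Then
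\begin{equation}\label{eq:identity}
ap_d+bp_1+\dot H=\frac1d+\|e\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:meanT}
\Bigl|2ET_{d-1}(\wt S)-\frac Nd-\Delta_d\Bigr|\le3d .
\end{equation}
\end{proposition}

\begin{proof}
Take $\psi(u)=u(1-u)$ in \eqref{eq:chain}. As $\psi'$ is linear, the trapezoidal rule is exact and the term with $\mu$ vanishes. The second term is $\sum p_x^2=1/d+\|e\|^2$. This proves \eqref{eq:identity}. Since $ER^+=\int_0^Nap_d\,\dd t$ and $\int_0^N\mu\,\dd t=0$, integrating \eqref{eq:m} and \eqref{eq:identity} yields
\[
2ER^+=N/d+\Delta_d+H(0)-H(N)-m(N).
\]
Now apply Lemma~\ref{lem:path}(c).
\end{proof}

For $j\in\N_+$ with $|2j-q|\le2$, put
\[
\phi_j(c)=2ET_c(\wt S)+2jc,\qquad\lambda_d=N/d+\Delta_d+q(d-1).
\]
By \eqref{eq:meanT}, $|\phi_j(d-1)-\lambda_d|\le5(d-1)+3$. The function $\phi_j$ is nonnegative and attains its minimum at an integer. Hence
\begin{equation}\label{eq:phi}
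|\phi_j(d-1)-\lambda_d|\le\frac{5\lambda_d}q+3,\qquad
|\min\phi_j-\Lambda_g(q)|\le\frac{5\Lambda_g(q)}q+3 .
\end{equation}
Taking $d=\lceil\sqrt w\rceil$ shows that $\Lambda_0(q)\le2\sqrt{Nq}$.

\begin{proposition}\label{prop:mean}
We have
\begin{gather}
\frac{\gamma_q}{20}-C\le\frac{EV_q(S)-E_0V_q(S)}{\sqrt N}\le6\gamma_q+C,\label{eq:gain}\\
\sqrt N\,D_q\lesssim\gamma_q+\sqrt q.\label{eq:crude}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:conc} and \eqref{eq:poisson}, Lemma~\ref{lem:convex} applies to $\wh\phi(c)=2T_c(S)+2jc$ and $\phi_j$, with $s=C\sqrt N$ and $\delta=1/8$. Thus $|2U_j(S)-\min\phi_j|\lesssim\sqrt N$ with probability at least $1/2$. By \eqref{eq:conc} again, $|2EU_j(S)-\min\phi_j|\lesssim\sqrt N$. Lemma~\ref{lem:path}(a) and \eqref{eq:phi} now give
\begin{equation}\label{eq:meanV}
|EV_q(S)-\Lambda_g(q)|\le5\Lambda_g(q)/q+C\sqrt N .
\end{equation}
This argument is valid for every $q\in\N_+$, the lower bound being trivial for $q\le5$.

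Subtracting the case $g=0$ shows that the middle term of \eqref{eq:gain} is within $5\gamma_q/q+C$ of $\gamma_q$. It remains to prove the lower bound for $q<10$. In that case $E_0V_q(S)\lesssim\sqrt N$ and
\[
10\,EV_q(S)\ge EV_{10}(S)\ge\Lambda_g(10)/2-C\sqrt N\ge(\gamma_q/2-C)\sqrt N .
\]
Finally, $V_q(g)\le EV_q(S)$ by Jensen's inequality, so \eqref{eq:meanV} implies \eqref{eq:crude}.
\end{proof}

\begin{lemma}\label{lem:window}
Let $d$ attain the minimum in $\Lambda_g(q)$. Then $\Delta_d\le\gamma_q\sqrt N$. If $\gamma_q<\sqrt q/3$, then $\sqrt w/2<d<2\sqrt w$, and in particular $d\ge2$.
\end{lemma}

\begin{proof}
We have $\gamma_q\sqrt N=\Delta_d+(N/d+qd)-\min_{d'\in\N_+}(N/d'+qd')$, which gives the first claim. With $y=d/\sqrt w$, we have $N/d+qd=\sqrt{Nq}\,(y+1/y)$. Since $\lceil\sqrt w\rceil\le\frac32\sqrt w$, the minimum over $d'$ is at most $\frac{13}6\sqrt{Nq}$. Hence $\gamma_q<\sqrt q/3$ forces $y+1/y<5/2$.
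\end{proof}

\subsection{Recovering the alternative from the queue}

We next show that $g$ cannot oscillate much while the queue stays nearly uniform. Put $\sigma=d\|e\|$, so that $\int_0^N\sigma^2\,\dd t=d^2\Delta_d$.

\begin{lemma}\label{lem:track}
Let $r\in\N_+$ with $2r\le d$, and put $B=\sqrt{2r}\,\sigma+\sigma^2$. There is a Lipschitz function $M$ on $[0,N]$ such that
\[
|M|\le\min\{d,3B\},\qquad|\dot M-\mu|\le5B/r^2 .
\]
\end{lemma}

\begin{proof}
Put $z_x=du_x$ and $\ell_x=z_x-z_{x-1}$. Then $\sum(\ell_x-1)^2=\sigma^2$, so $|z_x-x|\le\sqrt x\,\sigma$ and $\ell_x\le1+\sigma$. Let
\[
\kappa(z)=r^{-2}\bigl(z-2(z-r)_++(z-2r)_+\bigr)\qquad(z\ge0)
\]
be the triangular density on $[0,2r]$. Define
\[
\psi(u)=\int_0^{du}\kappa(z)\,\dd z,\qquad M=\sum_{x=1}^{d-1}\bigl(\psi(x/d)-\psi(u_x)\bigr).
\]
Clearly $|M|\le d$. The $x$th term of $M$ vanishes unless $\min\{x,z_x\}<2r$. In that case $y=|z_x-x|$ satisfies $y^2\le x\sigma^2\le(2r+y)\sigma^2$, whence $y\le B$ and $x\le2r+B$. Since $\kappa\le1/r$,
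\[
|M|\le(2r+B)\min\{1,B/r\}\le3B .
\]

As $\kappa(0)=\kappa(d)=0$, formula \eqref{eq:chain} reads
\[
\dot M=\mu K+\frac12\sum_{x=1}^d(\ell_x-1)\bigl(\kappa(z_x)-\kappa(z_{x-1})\bigr),
\]
where $K$ is the trapezoidal approximation to $\int_0^d\kappa=1$ with nodes $z_x$.

Let $j\in\{r,2r\}$ lie in $[z_{x-1},z_x]$. The trapezoidal error for $(z-j)_+$ is $\frac12(j-z_{x-1})(z_x-j)$. Both factors in parentheses are at most $1+\sigma$. One of them is at most $|z_j-j|\le\sqrt{2r}\,\sigma$, because $z_j$ is a node. Treating $\sigma\le1$ and $\sigma>1$ separately, we see that the error lies in $[0,2B]$. Hence $|K-1|\le4B/r^2$.

Let $\ell'_x$ be the length of $[z_{x-1},z_x]\cap[0,2r]$. Then $|\kappa(z_x)-\kappa(z_{x-1})|\le\ell'_x/r^2$. Also $\ell'_x\le\min\{\ell'_x,1\}+|\ell_x-1|$ and $\sum\min\{\ell'_x,1\}^2\le2r$. By the Cauchy--Schwarz inequality, $\sum|\ell_x-1|\ell'_x\le B$, which completes the proof.
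\end{proof}

For an interval $I\subset[0,N]$, let $\bar g_I$ be the average of $g$ on $I$, and put
\[
\omega(I)=\frac1{|I|}\int_I|g-\bar g_I|\,\dd t .
\]

\begin{proposition}\label{prop:osc}
Suppose $\gamma_q<\sqrt q/3$, and put $A=w\gamma_q\sqrt N$. For any $J$ disjoint intervals of common length $v\le4w$,
\begin{equation}\label{eq:osc}
\sum_I\omega(I)\lesssim(v^{-1/4}+v^{-1/2})\sqrt{JA}+A/v .
\end{equation}
In particular, if $w\le v\le4w$, then
\begin{equation}\label{eq:osc2}
N^{-1/2}\sum_I\omega(I)\lesssim q^{-1/4}\sqrt{J\gamma_q}+\gamma_q .
\end{equation}
\end{proposition}

\begin{proof}
Take $d$ from Lemma~\ref{lem:window}, so that $v\le16d^2$ and $\int_0^N\sigma^2\,\dd t\le4A$. Apply Lemma~\ref{lem:track} with $r=\min\{\lceil\sqrt v\rceil,\lfloor d/2\rfloor\}$. Then $r^2\ge v/144$ and $r\le1+\sqrt v$. Writing $g=M+(g-M)$, we obtain
\[
\omega(I)\le\frac2v\int_I|M|+\int_I|\mu-\dot M|
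\lesssim\frac1v\int_IB
\le\Bigl(\frac{2r}v\int_I\sigma^2\Bigr)^{1/2}+\frac1v\int_I\sigma^2 .
\]
Sum over $I$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:conc}, the test rejects whenever $V_q(S)\ge E_0V_q(S)+\sqrt{2N\log(1/\alpha)}$. Part (a) of Theorem~\ref{thm:finite} therefore follows from \eqref{eq:gain} and \eqref{eq:conc}.

For (b), we bound the critical value from below, using the standard random-sign alternatives (see \cite{Ingster}). Let $J\in\N_+$, $\epsilon\in[0,1]$ and $s\in\{\pm1\}^J$. Cut $[0,N]$ into $J$ equal blocks. Let $\mu_s$ equal $s_i\epsilon$ on the first half of the $i$th block and $-s_i\epsilon$ on the second half. The corresponding pair has at most $2J$ crossings and $1-\rho=\epsilon$. Its likelihood ratio $L_s=\prod_i(1+\mu_s(X_i))(1-\mu_s(Y_i))$ satisfies
\begin{equation}\label{eq:LL}
E_0L_sL_{s'}=\Bigl(1+\frac1N\int_0^N\mu_s\mu_{s'}\,\dd t\Bigr)^N .
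\end{equation}
Hence the average $\bar L$ of $L_s$ over all $s$ obeys
\begin{equation}\label{eq:chi}
E_0\bar L^2\le\cosh(N\epsilon^2/J)^J\le\exp(\chi),\qquad\chi=\min\{N^2\epsilon^4/J,\ N\epsilon^2\}.
\end{equation}

Take $J=q$. We claim that $\gamma_q\gtrsim\sqrt\chi$ for every $s$. Each block has $\omega(I)=\epsilon w/8$. If $\gamma_q<\sqrt q/3$, then \eqref{eq:osc2} gives $\sqrt N\epsilon\lesssim q^{1/4}\sqrt{\gamma_q}$. Otherwise, cutting at the first $q$ positive multiples of $w/2$ shows that $D_q\ge\epsilon/2$, and \eqref{eq:crude} gives $\sqrt N\epsilon\lesssim\gamma_q$. This proves the claim.

If $\frac12\log(1/\alpha)>N$, the test never rejects, since every p-value is at least $2^{-N}$. Otherwise, choose $\epsilon$ so that $\chi=\frac12\log(1/\alpha)$. By the claim, \eqref{eq:gain} and \eqref{eq:conc}, there is an absolute $c_1>0$ such that, for small $\alpha_0$, the event
\[
\mathcal E=\bigl\{V_q(S)\ge E_0V_q(S)+c_1\sqrt{N\chi}\bigr\}
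\]
has probability at least $1/2$ under every $\mu_s$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give $P_0(\mathcal E)\ge\sqrt\alpha/4>\alpha$. Thus the test rejects only on $\mathcal E$.

For any pair with $\gamma_q\le c_0\sqrt{\log(1/\alpha)}$, the upper bound in \eqref{eq:gain} and \eqref{eq:conc} give $P(\mathcal E)\le1/2$, provided $c_0$ and $\alpha_0$ are small enough. This proves (b). \qed

\section{Proof for Theorem~\ref{thm:power}}\label{sec:p2}

Let $\upsilon$ be uniform on $(0,1)$ and independent of everything else. Let $Q^d$ be the queue with $d$ states, started at $\lceil d\upsilon\rceil$ and driven by $\wt S$. Put
\[
Z_d=\int_0^N\Bigl(\frac{2Q^d_{t-}}d-1\Bigr)\,\dd(\wt S-g)(t).
\]
For $d\le d'$, the inequalities $0\le Q^{d'}-Q^d\le d'-d$ hold initially and are preserved by each jump. Hence $|Q^{d'}/d'-Q^d/d|\le(d'-d)/d'$. Since $a+b=1$, the isometry for compensated Poisson integrals gives
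\begin{equation}\label{eq:ZZ}
\|Z_{d'}-Z_d\|_{L^2}\le2\sqrt N\,(d'-d)/d' .
\end{equation}

\begin{lemma}\label{lem:linear}
For every $d\in\N_+$,
\[
\bigl\|2T_{d-1}(\wt S)-2ET_{d-1}(\wt S)-\wt S(N)-Z_d\bigr\|_{L^2}\lesssim d+\sqrt{d\Delta_d}+\sqrt N/d .
\]
\end{lemma}

\begin{proof}
Let $\check u,\check e,\check\Delta_d$ be the quantities of Definition~\ref{def:shift} for $\check g(t)=g(N-t)$. By time reversal, $T_{d-1}$ of the Poisson walk for $\check g$ has the law of $T_{d-1}(-\wt S)$. By reflecting the states, $g$ and $-g$ have the same $\Delta_d$. Applying \eqref{eq:meanT} to $\check g$ and to $-g$, we get $\check\Delta_d\le\Delta_d+6d$.

Put $v_t(x)=2\check u_x(N-t)-1$ and $h_t(x)=\sum_{i=1}^{x-1}v_t(i)$. Then $v_t(0)=-1$, $v_t(d)=1$ and $|h_t|\le d$. Equation \eqref{eq:ode} for $\check g$ becomes
\[
-\dot v_t(x)=a\bigl(v_t(x+1)-v_t(x)\bigr)-b\bigl(v_t(x)-v_t(x-1)\bigr)\qquad(1\le x<d).
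\]
Summation shows that
\[
\dot h_t(x)+av_t(x)-bv_t(x-1)=av_t(1)+b\qquad(1\le x\le d),
\]
which does not depend on $x$.

Write $Q=Q^d$, and let $R^\pm_t$ count the blocked jumps up to time $t$. The process $R_t^++R_t^-+h_t(Q_t)$ jumps by $v_t(Q_{t-})$ at a point of $\nu^+$ and by $-v_t(Q_{t-}-1)$ at a point of $\nu^-$. Its compensator is therefore deterministic. Thus, up to a deterministic constant and an error of at most $2d$, the sum $R^++R^-$ equals
\[
W=\int_0^Nv_t(Q_{t-})\,(\dd\nu^+-a\,\dd t)-\int_0^Nv_t(Q_{t-}-1)\,(\dd\nu^--b\,\dd t).
\]
We also have $R^+-R^-=\wt S(N)+Q_0-Q_N$. As $W$ and $\wt S(N)$ are centered, Lemma~\ref{lem:path}(c) gives
\[
\bigl|2T_{d-1}(\wt S)-2ET_{d-1}(\wt S)-\wt S(N)-W\bigr|\lesssim d .
\]
Both integrands in $W$ are within $2\sqrt d\,\|\check e(N-t)\|+2/d$ of $2Q_{t-}/d-1$. The isometry yields $\|W-Z_d\|_{L^2}\le2(d\check\Delta_d)^{1/2}+2\sqrt N/d$, and the lemma follows.
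\end{proof}

\begin{proposition}\label{prop:clt}
Suppose $q\to\infty$ and $q/n\to0$. Along any sequence of pairs with bounded $\gamma_q$, the variable $(V_q(S)-\Lambda_g(q))/\sqrt N$ converges in law to the normal distribution with mean $0$ and variance $1/3$.
\end{proposition}

\begin{proof}
We first note that
\begin{equation}\label{eq:near}
\lambda_d\le\Lambda_0(q)+O(\sqrt N)\quad\text{implies}\quad d\sim\sqrt w,
\end{equation}
because the left side gives $N/d+qd\le(2+o(1))\sqrt{Nq}$. Let $d^*$ attain the minimum in $\Lambda_g(q)$, and put $Z=Z_{d^*}$. Then $d^*\sim\sqrt w\to\infty$ and $\Delta_{d^*}=O(\sqrt N)$. By Lemma~\ref{lem:path}(a), it suffices to prove the claim with $2U_j(S)$ in place of $V_q(S)$, for $j=\lfloor q/2\rfloor$ and for $j=\lfloor q/2\rfloor+1$.

\emph{Step 1: linearization.} By \eqref{eq:phi}, $\min\phi_j=\Lambda_g(q)+o(\sqrt N)$. Take any sequence $c\ge0$ with $\phi_j(c)\le\min\phi_j+\sqrt N$. Write $c+1=\theta_1d_1+\theta_2d_2$ as a convex combination of consecutive positive integers. Lemma~\ref{lem:path}(b) and \eqref{eq:phi} give
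\[
\theta_1\lambda_{d_1}+\theta_2\lambda_{d_2}\le\Lambda_0(q)+O(\sqrt N).
\]
By \eqref{eq:near}, one of $d_1,d_2$ is asymptotic to $\sqrt w$, and hence both are. Since $\lambda_d\ge\Lambda_0(q)+\Delta_d$, we also have $\sum\theta_i\Delta_{d_i}=O(\sqrt N)$.

Put $\wh\phi(c)=2T_c(\wt S)+2jc-\wt S(N)-Z$. Averaging Lemma~\ref{lem:linear} and \eqref{eq:ZZ} with the weights $\theta_i$, we get
\[
\|\wh\phi(c)-\phi_j(c)\|_{L^2}=O\bigl(\sqrt w+(wN)^{1/4}+\sqrt q\bigr)+o(\sqrt N)=o(\sqrt N).
\]
The sequence $c$ was arbitrary, so this estimate is uniform on $\{\phi_j\le\min\phi_j+\sqrt N\}$. Lemma~\ref{lem:convex}, with $s$ an arbitrarily small multiple of $\sqrt N$, now yields
\begin{equation}\label{eq:lin}
2U_j(\wt S)-\wt S(N)=\Lambda_g(q)+Z+o_P(\sqrt N).
\end{equation}

\emph{Step 2: the Gaussian limit.} The vector $N^{-1/2}(Z,\nu^+(N)-n,\nu^-(N)-n)$ is the terminal value of a martingale whose coordinates have jumps of size at most $N^{-1/2}$. By the martingale central limit theorem \cite[Theorem II.5.1]{ABGK}, such a vector is asymptotically centered normal if its predictable covariation converges in probability to a constant matrix, which is then the limiting covariance.

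We show that this matrix is $\operatorname{diag}(1/3,1/2,1/2)$. With $\zeta_t=2Q_t^{d^*}/d^*-1$, we must check that, in probability,
\begin{equation}\label{eq:lln}
\frac1N\int_0^N\zeta_t^2\,\dd t\to\frac13,\qquad
\frac1N\int_0^N\zeta_ta\,\dd t\to0,\qquad
\frac1N\int_0^N\zeta_tb\,\dd t\to0 .
\end{equation}
Both $|E\zeta_t|$ and $|E\zeta_t^2-1/3|$ are at most $C/d^*+\sqrt{d^*}\,\|e(t)\|$. The time average of the last term is at most $(d^*\Delta_{d^*}/N)^{1/2}\to0$. So the means in \eqref{eq:lln} converge as claimed.

For $s<t$, restart a copy of the queue from state $1$ at time $s$. The copy is independent of $\zeta_s$. If $|\wt S(t)-\wt S(s)|\ge d^*$, then during $[s,t]$ the lower queue reaches $d^*$ or the upper one reaches $1$, so the two agree at time $t$. The complementary event has probability at most $Cd^*/\sqrt{t-s}$. Indeed, one of the two independent Poisson increments has mean at least $(t-s)/2$, and so has no atom larger than $C/\sqrt{t-s}$. Hence $|\operatorname{Cov}(\zeta_s^i,\zeta_t^i)|\lesssim d^*/\sqrt{t-s}$ for $i=1,2$. The variances in \eqref{eq:lln} are therefore $O(d^*/\sqrt N)\to0$.

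\emph{Step 3: fixed sample sizes.} Put
\[
\xi=\frac{2U_j(S)-\Lambda_g(q)}{\sqrt N},\qquad
\wt\xi=\frac{2U_j(\wt S)-\wt S(N)-\Lambda_g(q)}{\sqrt N}.
\]
For $\eta>0$, consider the event $|\nu^+(N)-n|+|\nu^-(N)-n|\le\eta\sqrt N$, whose probability has a positive limit. By \eqref{eq:lin} and Step 2, the conditional law of $\wt\xi$ given this event tends to the claimed normal law. On the event, $|\xi-\wt\xi|\le3\eta$ by \eqref{eq:poisson}. Since $\xi$ is independent of the event and $\eta$ is arbitrary, $\xi$ has the same limit law.
\end{proof}

Applied to $g=0$, Proposition~\ref{prop:clt} shows that the critical value of $V_q(S)$ is $\Lambda_0(q)-\sqrt{N/3}\,(\Phi^{-1}(\alpha)+o(1))$. To prove Theorem~\ref{thm:power}, it suffices to consider sequences of pairs along which $\gamma_q$ has a limit in $[0,\infty]$. For a finite limit, the formula follows from Proposition~\ref{prop:clt}. For an infinite limit, $\Pi_q\to1$ by Theorem~\ref{thm:finite}(a). \qed

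\section{Proof for Theorems~\ref{thm:rate} and~\ref{thm:sharp}}\label{sec:p3}

For $i\in\N$, cut $[0,N]$ into $2^i$ cells of length $w_i=N2^{-i}$. For a function $f$ on $[0,N]$, let $f_i$ be the step function given by its cell averages.

\begin{proposition}\label{prop:levels}
Suppose $\gamma=\gamma_q<\sqrt q/3$, and let $l=\lfloor\log_2q\rfloor$. For every $k\in\N_+$,
\begin{align}
N^{-1/2}\,V_k(g_l)&\lesssim q^{1/4}\sqrt\gamma,\label{eq:La}\\
N^{-1/2}\,V_k(g_{l+1}-g_l)&\lesssim q^{-1/4}\sqrt{k\gamma}+\gamma,\label{eq:Lb}\\
N^{-1/2}\,V_k(g-g_l)&\lesssim k/\sqrt q+\gamma,\label{eq:Lc}\\
N^{-1/2}\,V_k(g-g_l)&\lesssim(k\gamma\sqrt N/q)^{1/2}+(k^2\gamma/q)^{1/3}.\label{eq:Ld}
\end{align}
\end{proposition}

\begin{proof}
We have $w\le w_l<2w$. If $\gamma=0$, then $g=0$ by \eqref{eq:osc}, so assume $\gamma>0$.

The jump of $g_l$ between adjacent cells $I,I'$ is at most $2\omega(I\cup I')$. These unions form two families, each consisting of at most $q$ disjoint intervals. Since $\gamma\le q^{1/4}\sqrt\gamma$, \eqref{eq:osc2} gives \eqref{eq:La}.

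On a cell $I$ of level $i$, the function $g_{i+1}-g_i$ is constant on each half and is bounded by $\omega(I)$. In a sum defining $V_k$, all but one of the points in each half can be deleted. Therefore
\begin{equation}\label{eq:haar}
V_k(g_{i+1}-g_i)\le4\max\sum_I\omega(I),
\end{equation}
where the maximum is over families of at most $k+2$ cells of level $i$. With \eqref{eq:osc2}, this gives \eqref{eq:Lb}.

For \eqref{eq:Lc}, take $d$ from Lemma~\ref{lem:window} and $M$ from Lemma~\ref{lem:track} with $r=\lfloor d/2\rfloor$. Then $V_k(M-M_l)\le4(k+1)d$. Put $y=g-M$. A sum defining $V_k(y-y_l)$ is at most $3\int_G|\dot y|$, where $G$ is the union of the at most $k+2$ cells that contain its points. As $|G|\lesssim kd^2$,
\[
\int_G|\dot y|\lesssim d^{-2}\int_G(\sqrt d\,\sigma+\sigma^2)\lesssim\sqrt{kd\Delta_d}+\Delta_d\lesssim kd+\Delta_d .
\]
This proves \eqref{eq:Lc}.

For \eqref{eq:Ld}, put $\theta=w\gamma\sqrt N/k$ and $v=\theta^{1/2}+\theta^{1/3}$. Let $i_1$ be the least $i\ge l$ with $w_i\le v$. Since $g$ is $1$-Lipschitz, $V_k(g-g_{i_1})\le2(k+1)v$. By \eqref{eq:haar} and \eqref{eq:osc}, summing geometric series gives
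\[
\sum_{l\le i<i_1}V_k(g_{i+1}-g_i)\lesssim k\bigl((v^{-1/4}+v^{-1/2})\sqrt\theta+\theta/v\bigr)\lesssim kv,
\]
because $\theta\le\min\{v^2,v^3\}\le v^{5/2}$. The right side of \eqref{eq:Ld} equals $kv/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Suppose $\Pi_q<1-\beta$. By Theorem~\ref{thm:finite}(a), $\gamma_q\le K$ for a constant $K=K(\alpha,\beta)$. If $q>9K^2$, then \eqref{eq:La}, together with the better of \eqref{eq:Lc} and \eqref{eq:Ld}, gives $D_k\lesssim_K\epsilon_{q,k,n}$. If $q\le9K^2$, then \eqref{eq:crude} gives
\[
D_k\le\min\{1,kD_q\}\lesssim_K\min\{1,k/\sqrt n\}\lesssim_K\epsilon_{q,k,n}.\qedhere
\]
\end{proof}

For the converse, we need upper bounds on $\Delta_d$.

\begin{lemma}\label{lem:upper}
For every $d\in\N_+$,
\[
\Delta_d\le\frac d3\int_0^N\mu^2\,\dd t,\qquad\Delta_d\le\frac4{d^2}\int_0^Ng^2\,\dd t .
\]
If $|g|\le h\le d/4$ and $g$ vanishes outside $[0,t_0]$, then also $\Delta_d\le4ht_0/d^2+h$.
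\end{lemma}

\begin{proof}
Put $y_x=u_x-x/d$. Then $y_0=y_d=0$, $e_x=y_x-y_{x-1}$ and $\sum y_x=-m$. For $1\le x<d$ we have $\dot y_x=be_{x+1}-ae_x-\mu/d$. Summation by parts gives $\sum y_xe_x=-\sum y_xe_{x+1}=\|e\|^2/2$, so that
\[
\frac{\dd}{\dd t}\|y\|^2=-\|e\|^2+\frac{2\mu m}d .
\]
We integrate, recalling that $y$ vanishes at $t=0$. Integration by parts, with \eqref{eq:m} and $\int g\mu=0$, then gives
\[
\Delta_d\le\frac2d\int_0^N\mu m\,\dd t
=\frac2d\int_0^Ng\,(ap_d-bp_1)\,\dd t
=\frac2d\int_0^Ng\,(ae_d-be_1)\,\dd t .
\]
The first two bounds follow from the first and last integrals by the Cauchy--Schwarz inequality, using \eqref{eq:m} and $|ae_d-be_1|\le\|e\|$. For the third, the middle integral and \eqref{eq:identity} give
\[
\Delta_d\le\frac{2h}d\int_0^{t_0}(ap_d+bp_1)\,\dd t\le\frac{2h}d\Bigl(\frac{t_0}d+\Delta_d+\frac d4\Bigr),
\]
and $2h/d\le1/2$.
\end{proof}

Let $d_0$ attain the minimum in $\Lambda_0(q)$. Then $\sqrt w/2<d_0<2\sqrt w$ by Lemma~\ref{lem:window}, and every pair satisfies
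\begin{equation}\label{eq:d0}
\gamma_q\le\Delta_{d_0}/\sqrt N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Put $\eta=\delta/33$. We give one example for each term of $\epsilon_{q,k,n}$, and use the example for the largest term.

For the first term, let $\mu=\epsilon$ on $[0,n]$ and $\mu=-\epsilon$ on $(n,N]$, where $\epsilon=\eta q^{1/4}/\sqrt N$. This pair has one crossing and $1-\rho=\epsilon$. The first bound of Lemma~\ref{lem:upper} and \eqref{eq:d0} give $\gamma_q\le\eta^2\le\delta$.

For the other terms, let the graph of $g$ consist of $\lceil k/2\rceil$ adjacent triangles with slopes $\pm1$ and height $h\le N/(2k)$, followed by zero. The support is $[0,t_0]$ with $kh\le t_0\le2kh$. There are at most $k$ crossings, and $1-\rho\ge kh/N$.

For the second term, take
\[
h=\min\Bigl\{\frac N{2k},\ \frac{\eta\sqrt w}8,\ \eta\Bigl(\frac{w\sqrt N}k\Bigr)^{1/2}\Bigr\}.
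\]
The third bound of Lemma~\ref{lem:upper} gives $\Delta_{d_0}\le32kh^2/w+h\le\delta\sqrt N$, while
\[
\frac{kh}N=\min\Bigl\{\frac12,\ \frac{\eta k}{8\sqrt{Nq}},\ \frac{\eta}{\sqrt N}\Bigl(\frac{k\sqrt N}q\Bigr)^{1/2}\Bigr\}.
\]

For the third term, take $h=\min\{N/(2k),\eta(w\sqrt N/k)^{1/3}\}$. The second bound gives $\Delta_{d_0}\le32kh^3/w\le\delta\sqrt N$, while $kh/N=\min\{1/2,\eta N^{-1/2}(k^2/q)^{1/3}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:power}, it suffices to show that the infimum of $\sqrt3\,\gamma_q$ over $\{D_k\ge\epsilon\}$ tends to $s$. The pair with one crossing above, taken with the present $\epsilon$, has $\gamma_q\le d_0\sqrt N\epsilon^2/3$. Since $d_0\sim\sqrt w$ by \eqref{eq:near}, this pair has $\sqrt3\,\gamma_q\le s+o(1)$.

Conversely, take a sequence of pairs with $D_k\ge\epsilon$ and bounded $\gamma_q$. Let $d$ attain the minimum in $\Lambda_g(q)$, so that $d\sim\sqrt w$ and $\Delta_d\le\gamma_q\sqrt N$. Put $\psi(u)=3u^2-2u^3$ and $M=-\sum_{x=1}^{d-1}\psi(u_x)\in[-d,0]$. The trapezoidal sum in \eqref{eq:chain} is $1-\sum p_x^3$. In the second sum, $p_x$ may be replaced by $e_x$, since $\psi'(0)=\psi'(1)=0$. Thus
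\[
\dot M=\mu\Bigl(1-\sum p_x^3\Bigr)+3\sum e_xp_x(1-u_{x-1}-u_x).
\]
We have $|\sum p_x^3-d^{-2}|\le4\|e\|^2$. With $y_x=u_x-x/d$, the sum $\sum e_x(y_{x-1}+y_x)$ telescopes to zero, whence $\sum e_x(1-u_{x-1}-u_x)=-2m/d$. Using $p_x=1/d+e_x$ and \eqref{eq:m}, we get
\[
|\dot M-(1-d^{-2})\mu|\le6|m|/d^2+7\|e\|^2\le\sqrt{3/d}\,\|e\|+7\|e\|^2 .
\]
It follows that
\[
(1-d^{-2})N\epsilon\le(1-d^{-2})V_k(g)\le(k+1)d+\sqrt{3N\Delta_d/d}+7\Delta_d .
\]
Dividing by $\sqrt Nq^{1/4}$ and using $k=o(q^{3/4})$, we find $\sqrt N\epsilon\,q^{-1/4}\le\sqrt{3\gamma_q}+o(1)$. Hence $s\le\sqrt3\,\gamma_q+o(1)$.
\end{proof}

\section{Proof for Theorems~\ref{thm:comb} and~\ref{thm:loglog}}\label{sec:p4}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
In this proof, constants may depend on $\alpha$ and $\beta$. Since $D_k$ is nondecreasing in $k$, we may assume that $k=2^{l_0}$. Put $\Theta=\log\log(16k)$ for the weights of Definition~\ref{def:comb}, and $\Theta=1$ for the other weights. Suppose that the power is less than $1-\beta$. We must show that
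\begin{equation}\label{eq:goal}
N^{-1/2}\,V_k(g)\lesssim(k\Theta)^{1/4}+k^{2/3}N^{-1/3}.
\end{equation}

Every constituent test has power less than $1-\beta$. By Theorem~\ref{thm:finite}(a), $\gamma(l):=\gamma_{2^l}$ satisfies $\gamma(l)^2\lesssim\log(1/\pi_l)$. In particular,
\[
\gamma(l^*)\lesssim1,\qquad\gamma(l)^2\lesssim\Theta+l-l_0\quad(l_0\le l\le l^*).
\]
For bounded $n$, \eqref{eq:goal} is trivial. For bounded $k$, we have $\gamma(0)\lesssim1$, and \eqref{eq:goal} follows from \eqref{eq:crude} and $V_k\le kV_1$. We may therefore assume that $\gamma(l)<2^{l/2}/3$ for $l=l^*$ and for $l_0\le l\le l^*$. Proposition~\ref{prop:levels} then applies at each of these levels.

Put $l_1=\min\{l_0,l^*\}$ and $l_2=\min\{2l_0,l^*\}$, and write
\[
g=g_{l_1}+\sum_{l_1\le l<l_2}(g_{l+1}-g_l)+(g-g_{l_2}).
\]
We bound the contribution of each part to the left side of \eqref{eq:goal}. By \eqref{eq:La}, the first part contributes $\lesssim(k\Theta)^{1/4}$. The sum is empty unless $l_1=l_0$, and it has at most $l_0$ terms. By \eqref{eq:Lb}, used with $q=2^l$ for the $l$th term, it contributes
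\[
\lesssim\sum_{l\ge l_0}\sqrt k\,2^{-l/4}(\Theta+l-l_0)^{1/4}+l_0\sqrt{\Theta+l_0}\lesssim(k\Theta)^{1/4}.
\]
If $l_2=2l_0$, the last part contributes $\lesssim1+\gamma(l_2)\lesssim k^{1/4}$ by \eqref{eq:Lc}. Otherwise $l_2=l^*$ and $2^{l_2}>n/4$. In that case, by \eqref{eq:Ld}, it contributes
\[
\lesssim k^{1/2}N^{-1/4}+k^{2/3}N^{-1/3}\lesssim1+k^{2/3}N^{-1/3}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
We mix over scales, as in \cite{Ingster,Spokoiny}. Let $R=\lfloor\log_2K_n\rfloor$. For $0\le i<R$, take the random-sign alternatives of Section~\ref{sec:p1} with $J=2^i$ and $\epsilon^4=J\log R/(2N^2)\le1$. They have at most $k=2J\le K_n$ crossings, and $1-\rho=\epsilon\gtrsim(k\log\log K_n)^{1/4}n^{-1/2}$ for large $n$.

By \eqref{eq:chi}, their average likelihood ratio $\bar L_i$ satisfies $E_0\bar L_i^2\le\sqrt R$. Functions $\mu_s$ from different scales are orthogonal, so the computation \eqref{eq:LL} gives $E_0\bar L_i\bar L_{i'}=1$ for $i\ne i'$. Hence $R^{-1}\sum_i\bar L_i$ has mean $1$ and variance at most $R^{-1/2}$ under $P_0$. The average power of any test of level $\alpha$ is therefore at most $\alpha+R^{-1/4}$, and some pair in the mixture has no greater power.
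\end{proof}

\end{document}
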